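\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\title{Degrees of freedom and optimal sample complexity of sparse and low-rank matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
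We determine how many linear measurements are needed to recover a matrix of rank at most $r$ with at most $s$ nonzero entries in arbitrary positions. For positive semidefinite matrices, the dimension of this set is computed exactly. In the real case it equals $r\sqrt{s}-r(r-1)/2$ whenever $s\geq r^2$ is a perfect square. The sample complexity of stable recovery and the minimax error are then found up to absolute constants, for all parameter values, on the cones of nonnegative, real positive semidefinite and Hermitian positive semidefinite matrices. For $n\times n$ positive semidefinite matrices with $s\geq r^2$, the sample complexity is $r\sqrt{s}+k\log(en/k)$, where $k=\min\{n,\sqrt{rs}\}$. It is attained by constrained least squares with Gaussian or rank-one measurements, and it can be smaller than the previously available bounds by a factor of order $\sqrt r$. Finally, a randomized polynomial-time method is given that recovers such a matrix from $O(r\sqrt{s})$ designed noiseless measurements.
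\end{abstract}

\noindent\textbf{Keywords:} Matrix recovery, Rank constraint, Cardinality constraint, Sample complexity, Orthogonal representation, Zero pattern

\section{Introduction}

Matrices that are both sparse and of low rank occur in covariance estimation and in sparse phase retrieval \cite{Oymak,CCG}. Ding, Song and Yu \cite{DSY} developed an asymptotic difference-of-convex method for the recovery model
\begin{equation}\label{model}
\min_{\U\in\K}\ \frac12\|\A(\U)-\boldsymbol b\|^2,\qquad
\K=\{\U\in\mathbb U_+:\operatorname{rank}(\U)\leq r,\ \|\U\|_0\leq s\}.
\end{equation}
Here $\|\U\|_0$ counts the nonzero entries and $\A(\U)=(\langle\mathbf A_i,\U\rangle)_{i=1}^N$. The data are $\boldsymbol b=\A(\overline\U)+\eta\boldsymbol\theta$, with an unknown $\overline\U\in\K$ and a noise level $\eta\geq0$. The cone $\mathbb U_+$ is one of $\R_+^{m\times n}$, $\mathbb S_+^n$ and $\mathbb H_+^n$, which consist of the nonnegative, the real positive semidefinite (PSD) and the Hermitian PSD matrices. Its linear span is denoted by $\mathbb U$. The analysis in \cite{DSY} assumes a restricted isometry property on all of $\mathbb U$, which forces $N\geq\dim\mathbb U$, while the experiments there use only $O(n)$ measurements. This paper asks how many measurements model \eqref{model} actually needs.

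Each constraint alone is well understood. Sparsity calls for about $s\log(en^2/s)$ Gaussian measurements of an $n\times n$ matrix \cite{FR}, and low rank calls for about $rn$ \cite{CP}. Rank-one measurements are treated in \cite{CCG}. The theory of the joint structure concerns other kinds of sparsity, namely few nonzero rows and columns, or sparse singular vectors. For matrices supported on a $k\times k$ block, Oymak et al.\ \cite{Oymak} showed that a nonconvex program succeeds with $O(rk+k\log(en/k))$ measurements. Foucart et al.\ \cite{FGJR} obtained stable recovery from $O(rk\log(en/k))$ measurements, including rank-one measurements. Efficient decoders for designed measurements are given in \cite{BR,FGJR,LV}.

A PSD matrix in $\K$ has at most
\[
k:=\min\{n,\sqrt{rs}\}
\]
nonzero rows, and a direct sum of $r$ equal rank-one blocks shows that this bound has the right order. The results above therefore give the sufficient order
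\begin{equation}\label{old}
\min\{s\log(en^2/s),\ rn,\ rk+k\log(en/k)\}.
\end{equation}
To improve on \eqref{old}, one has to control the low-rank matrices on all supports at once. For a fixed support, these are the Gram matrices of the orthogonal representations of a graph \cite{LSS,CW}. They form an algebraic set that may be reducible, and whose dimension cannot be found by counting equations.

We first compute $\dim\K$ exactly in the PSD cases (Theorem \ref{thm:dim}). The largest dimension is attained on a single, nearly full block, so it has order $\min\{s,r\sqrt s\}$. We then prove that the sample complexity of stable recovery is, up to absolute constants,
\begin{equation}\label{Phi}
\Phi:=\begin{cases}
k\log(en/k)+r\sqrt s, & \mathbb U_+=\mathbb S_+^n\text{ or }\mathbb H_+^n,\ s\geq r^2,\\
k\log(en/k)+s\log(er^2/s), & \mathbb U_+=\mathbb S_+^n\text{ or }\mathbb H_+^n,\ s\leq r^2,\\
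\bar s\log(ern/\bar s), & \mathbb U_+=\R_+^{m\times n},\ m\leq n,\ \bar s=\min\{s,rn\}.
\end{cases}
\end{equation}
Moreover, the global minimizers of \eqref{model} attain the minimax squared error $\eta^2\Phi/N$ (Theorems \ref{thm:upper} and \ref{thm:lower}). For example, if $s=r^3$ and $n=r^2$, then \eqref{old} has order $r^3$, while $\Phi$ has order $r^{5/2}$ in the PSD cases. For square nonnegative matrices with the same parameters, $\Phi=r^3$. Thus the saving is due to positive semidefiniteness. Finally, we show that for noiseless data, a number of measurements proportional to $\dim\K$ suffices for a polynomial-time decoder in the PSD cases (Theorem \ref{thm:alg}).

The closest ideas come from work on the minrank of random graphs. Golovnev, Regev and Weinstein \cite{GRW} encode a submatrix of a sparse low-rank matrix by a basis chosen greedily in order of sparsity. Alon et al.\ \cite{ABGMM} combine this with the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{RBG}. We use both ideas, but we have to encode the whole matrix and avoid all superfluous logarithms. For this purpose we construct a parametrization of degree four, and we prove a zero-pattern bound for inverse matrices (Lemma \ref{lem:inverse}) that improves the general bound of \cite{RBG} in the range needed here.

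\subsection{Notations and preliminaries}

We assume $1\leq r\leq n$ and $r\leq s\leq n^2$ in the PSD cases, and $1\leq r\leq m\leq n$ and $r\leq s\leq mn$ in the nonnegative case. This loses nothing, since $\operatorname{rank}(\U)\leq\|\U\|_0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Let $x_+=\max\{x,0\}$ and $\langle\U,\V\rangle=\tr(\U^*\V)$. We write $\U_{I,J}$ for a submatrix, $\U^\dagger$ for the pseudoinverse and $\circ$ for the entrywise product. The dimension of a semialgebraic set is its real dimension. We often use that a set of size at most $M$ has at most $(eM/L)^L$ subsets of size at most $L$, for real $0<L\leq M$.

As in the experiments of \cite{DSY}, the $\mathbf A_i$ are drawn independently from one of two ensembles:
\begin{itemize}
\item[(G)] $\mathbf A_i$ is a standard Gaussian vector of the Euclidean space $\mathbb U$.
\item[(R)] In the PSD cases, $\mathbf A_i=\boldsymbol a_i\boldsymbol a_i^*$, with $\boldsymbol a_i$ standard Gaussian in $\R^n$ or $\mathbb C^n$, respectively.
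\end{itemize}
The Gaussian width of a set $\mathbb T$ is $w(\mathbb T)=\E\sup_{\boldsymbol u\in\mathbb T}\langle\boldsymbol g,\boldsymbol u\rangle$, with $\boldsymbol g$ standard Gaussian. Besides textbook inequalities, we use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item Any $L\geq p$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edL/p)^p$ sign vectors in $\{-1,0,1\}^L$ (Warren's bound, in the form given in \cite{GJ}).
\item A class of indicator functions of VC dimension $v\geq1$ has $\varepsilon$-covering number at most $(2/\varepsilon)^{Cv}$ in $L^2(\mu)$, for every probability measure $\mu$ and $0<\varepsilon<1$. For $N$ independent samples, the expected uniform deviation of its empirical means from its true means is at most $C\sqrt{v/N}$ \cite[Section 8.3]{Ver}.
\item If $\mathbb T$ consists of unit vectors and $\mathbf G$ is a standard Gaussian matrix with $N$ rows, then $\sup_{\boldsymbol u\in\mathbb T}|\|\mathbf G\boldsymbol u\|-\sqrt N|\leq C(w(\mathbb T)+t)$ with probability at least $1-2e^{-t^2}$ \cite[Section 9.1]{Ver}.
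\item A polynomial in the entries of a $q\times q$ matrix $\Y$ vanishes under the substitution $\Y=\mathbf P\mathbf Q^\top$, with indeterminate $q\times(a-1)$ matrices $\mathbf P,\mathbf Q$, if and only if it lies in the ideal generated by the $a\times a$ minors \cite[Chapter 7]{BV}.
\item Given distinct positive nodes $\alpha_i$, a vector $\boldsymbol z$ with at most $L$ nonzero entries can be computed from the sums $\sum_i z_i\alpha_i^l$, $0\leq l<2L$, with polynomially many arithmetic operations (Prony's method, see \cite[Section 2.2]{FR}).
\end{enumerate}

\section{Degrees of freedom of the feasible set}

In this section, $(\mathbb F,\beta)=(\R,1)$ if $\mathbb U_+=\mathbb S_+^n$, and $(\mathbb F,\beta)=(\mathbb C,2)$ if $\mathbb U_+=\mathbb H_+^n$. For $1\leq\rho\leq r$, let $\mathbb X_\rho$ be the set of tuples $(\x_1,\dots,\x_n)$ that span $\mathbb F^\rho$ and whose Gram matrix has at most $s$ nonzero entries. Define
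\begin{equation}\label{Delta}
z(t)=\left\lceil\frac{(t^2-s)_+}{2}\right\rceil,\qquad
\Delta_\rho=\max_{t\in\mathbb Z,\ t\geq\rho}\{\rho t-z(t)\}.
\end{equation}
Thus $z(t)$ is the number of symmetric pairs that must be deleted from a $t\times t$ block to leave at most $s$ entries.

\subsection{Exact dimension}

The following proposition shows that dependencies among the orthogonality relations never produce a larger family than a single block does. As in \cite{LSS}, the vectors are exposed one at a time.

\begin{proposition}\label{prop:dim}
For $1\leq\rho\leq r$, it holds that $\dim\mathbb X_\rho=\beta\Delta_\rho$.
\end{proposition}

\begin{proof}
We begin with the upper bound, for which $\mathbb X_\rho$ may be split into finitely many semialgebraic pieces. Fix the support of the Gram matrix and the indices of a basis. After relabelling, the nonzero vectors are $\x_1,\dots,\x_{n'}$, and $\x_1,\dots,\x_\rho$ form a basis. Let $z_0$ be the number of unordered orthogonal pairs in this basis. For $\rho<i\leq n'$, put
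\[
O_i=\{j<i:\x_j\perp\x_i\},\qquad
B_i=\{j\in O_i:\x_j\notin\spn(\x_l:l\in O_i,\ l<j)\}.
\]
The sets $O_i$ are already fixed, and we split further so that the sets $B_i$ are fixed. Let $V_j=\mathbb F^\rho$ for $j\leq\rho$. For $\rho<j\leq n'$, let
\[
V_j=\spn(\x_l:l\in O_j)^\perp\ \cap\bigcap_{i>j:\ j\in O_i\setminus B_i}\spn(\x_l:l\in O_i,\ l<j).
\]
The subspace $V_j$ depends only on $\x_1,\dots,\x_{j-1}$, and it contains $\x_j\neq\boldsymbol 0$. We split once more so that all $d_j=\dim_{\mathbb F}V_j$ are fixed. Choosing the vectors in order, we see that the resulting piece has dimension at most $\beta D$, where
\[
D=\sum_{j=1}^{n'}d_j-z_0.
\]
Indeed, the basis contributes at most $\beta(\rho^2-z_0)$, and each later vector at most $\beta d_j$.

Let $i>\rho$. The vectors indexed by $B_i$ are independent and orthogonal to $V_i$, so $|B_i|\leq\rho-d_i$. If $j\in O_i\setminus B_i$, then $j>\rho$ because the first $\rho$ vectors are independent. In that case $V_j\subset\spn(\x_l:l\in O_i)$, and hence $V_j\perp V_i$.

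Let $\nu$ count the ordered pairs $(i,j)$, including those with $i=j$, for which $V_i$ and $V_j$ are not orthogonal. By the preceding paragraph, at most $2z_0+2\sum_{i>\rho}|B_i|$ of these pairs lie outside the support. Therefore
\begin{equation}\label{count}
s\geq\nu-2z_0-2\sum_{i=1}^{n'}(\rho-d_i)=(\nu-2\rho n')+2D.
\end{equation}

Now fix one point of the piece and modify its list of subspaces. Whenever two members are orthogonal, replace them by their direct sum. This preserves the sum of the dimensions and never involves the first $\rho$ members. Every nonorthogonal ordered pair in the new list comes from such a pair in the old list. The $2\rho$ ordered pairs formed by the new member and one of the first $\rho$ members each come from two. Thus $\nu$ drops by at least $2\rho$ and the length drops by one, so $\nu-2\rho n'$ does not increase.

The process ends with $t\geq\rho$ subspaces, no two of which are orthogonal. Then $D\leq\rho t$, and \eqref{count} gives $s\geq t^2-2\rho t+2D$. Since $D$ is an integer, $D\leq\rho t-z(t)\leq\Delta_\rho$.

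For the lower bound, let $t$ be the smallest maximizer in \eqref{Delta}. If $t=\rho$, then $z(t)\leq\rho(\rho-1)/2$ because $s\geq\rho$. In this case we take all bases $\x_1,\dots,\x_\rho$ with $z(t)$ prescribed orthogonal pairs.

If $t>\rho$, minimality gives $z(t)-z(t-1)<\rho$. This forces $(t-1)^2<s$, since otherwise the difference would be at least $t-1$. Hence $t\leq n$ and $z(t)<\rho$. In this case we take all $\x_1,\dots,\x_t$ that start with a basis and satisfy $\x_t\perp\x_j$ for $j\leq z(t)$.

In both cases the remaining vectors are set to zero. The Gram matrices have at most $t^2-2z(t)\leq s$ nonzero entries, and the family has dimension $\beta(\rho t-z(t))$.
\end{proof}

\begin{theorem}\label{thm:dim}
The following statements hold.
\begin{itemize}
\item[$(1)$] If $\mathbb U_+=\mathbb S_+^n$, then
\[
\dim\K=\max_{t\in\mathbb Z,\ t\geq r}\left\{rt-\left\lceil\frac{(t^2-s)_+}{2}\right\rceil\right\}-\frac{r(r-1)}2.
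\]
For $s\leq r^2$, this equals $\lfloor(s+r)/2\rfloor$. For $s\geq r^2$,
\[
r\lfloor\sqrt s\rfloor\leq\dim\K+\frac{r(r-1)}2\leq r\sqrt s.
\]
\item[$(2)$] If $\mathbb U_+=\mathbb H_+^n$, then $\dim\K=\max_{1\leq\rho\leq r}(2\Delta_\rho-\rho^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
The Gram map sends $\mathbb X_\rho$ onto the matrices of rank $\rho$ in $\K$. Its fibres are copies of the orthogonal or unitary group, of dimension $\rho(\rho-1)/2$ or $\rho^2$. Together with Proposition \ref{prop:dim}, this gives statement (2).

For statement (1), we check that $\Delta_\rho-\rho(\rho-1)/2$ is nondecreasing in $\rho$. Put $f(\rho,t)=\rho t-z(t)-\rho(\rho-1)/2$. If $t>\rho$, then $f(\rho+1,t)-f(\rho,t)=t-\rho>0$. In addition, $f(\rho,\rho)=\min\{\rho(\rho+1)/2,\lfloor(s+\rho)/2\rfloor\}$ is nondecreasing. This proves the formula.

Finally, $rt-z(t)=\min\{rt,\lfloor rt+(s-t^2)/2\rfloor\}$, and $rt+(s-t^2)/2$ decreases for $t\geq r$. If $s\leq r^2$, the maximum is therefore attained at $t=r$. If $s\geq r^2$, it is at most $r\sqrt s$, and $t=\lfloor\sqrt s\rfloor$ gives the lower estimate.
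\end{proof}

\begin{remark}
Nonnegative matrices behave differently. Those supported on $r$ rows show that $\dim\K=s$ whenever $s\leq rn$. In this range the rank constraint removes no degree of freedom.
\end{remark}

\subsection{Uniqueness for noiseless data}

Theorem \ref{thm:dim} yields uniqueness thresholds by a standard dimension count (cf.\ \cite{RWX}). For fixed $\Z\neq\mathbf0$, the condition $\A(\Z)=\boldsymbol0$ has codimension at least $N$ in the parameter space of either ensemble. Hence $\ker\A$ almost surely misses any given semialgebraic set of nonzero matrices of dimension less than $N$.

Applied to the nonzero elements of $\K-\overline\U$, this shows that $\dim\K+1$ measurements almost surely determine a fixed $\overline\U$. Applied to those of $\K-\K$, it shows that $2\dim\K+1$ measurements almost surely determine all elements of $\K$ simultaneously. Conversely, a semialgebraic injection preserves dimension. So if $N<\dim\K$, the matrices determined by their measurements form a subset of $\K$ of smaller dimension.

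Table \ref{tab} evaluates these counts for the PSD clique instances of \cite{DSY}. In each of them $N\geq2\dim\K+1$, so $\A$ is almost surely injective on $\K$. None of the three cruder counts gives this conclusion.

\begin{table}[ht]
\centering
\caption{Three upper bounds on $\dim\K$ and its exact value}\label{tab}
\begin{tabular}{cccccc}
\toprule
$(n,r,s)$ & $N$ & rank only & sparsity only & rank on $\lfloor k\rfloor$ rows & $\dim\K$\\
\midrule
$(200,10,2000)$ & 2000 & 1955 & 1100 & 1365 & 395\\
$(400,10,8000)$ & 4000 & 3955 & 4200 & 2775 & 845\\
$(600,10,18000)$ & 6000 & 5955 & 9300 & 4195 & 1295\\
\bottomrule
\end{tabular}
\end{table}

\section{Optimal sample complexity of stable recovery}

Stability depends on the number of pieces of $\K$ as well as on their dimension. We give matching covering and packing estimates, and then derive the recovery results from them.

\subsection{Covering and packing of the feasible set}

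When $s\leq r^2$, we need the following bound, which is proved in Appendix \ref{app:inverse}.

\begin{lemma}\label{lem:inverse}
Let $\mathbf T(\boldsymbol y)$ be a real $q\times q$ matrix whose entries are affine in $\boldsymbol y\in\R^p$, where $1\leq p\leq q^2$. As $\boldsymbol y$ ranges over the points with $\det\mathbf T(\boldsymbol y)\neq0$, the matrix $\mathbf T(\boldsymbol y)^{-1}$ has at most $(4q^2/p)^{4p}$ different supports.
\end{lemma}

Applying \cite{RBG} to the cofactors gives only $(Cq^3/p)^p$. When $p$ is comparable to $q^2$, that bound loses a factor $\log q$ in the exponent.

\begin{proposition}\label{prop:cover}
The set $\K$ is contained in a union of at most $e^{C\Phi}$ sets, each of which is the image of a polynomial map $\R^p\to\mathbb U$ of degree at most four with $p\leq C\Phi$.
\end{proposition}

\begin{proof}
We first treat $\mathbb S_+^n$. Let $\U\in\K$ be nonzero, and write it as the Gram matrix of $\x_1,\dots,\x_n\in\R^r$. Suppose that it has $n'$ nonzero rows. Rescaling the corresponding principal submatrix to unit diagonal gives a PSD matrix $\widetilde\U$ with entries in $[-1,1]$. The usual trace inequality (cf.\ \cite[Lemma 3]{GRW} for a related bound) gives
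\[
(n')^2=(\tr\widetilde\U)^2\leq r\|\widetilde\U\|_F^2\leq rs.
\]
Thus $n'\leq k$.

List the nonzero rows by nonincreasing number of nonzero entries. Put $h=\max\{r,\lceil\sqrt s\rceil\}$, and let $\tau\geq0$ be the least integer with $2^\tau h\geq n'$. Since $n'\leq h^2$, we have $\tau\leq h$. For $0\leq j\leq\tau$, let $J_j$ consist of the first $\min\{2^jh,n'\}$ rows in the list. Set $I_0=J_0$ and $I_j=J_j\setminus J_{j-1}$. Then
\begin{equation}\label{layers}
|J_j|\leq2^jh,\qquad\text{each row in $I_j$, $j\geq1$, has at most $2^{1-j}s/h$ nonzero entries.}
\end{equation}
The chain $J_0\subset\dots\subset J_\tau$ can be chosen from the top down. Since $\sum_j|J_j|\leq3k$, there are at most $(en/k)^k2^{3k}\leq e^{C\Phi}$ possible chains. We fix one.

\textbf{Case 1: $s\geq r^2$.} Here $h=\lceil\sqrt s\rceil$. Scan the list from its end, and select each vector that is not in the span of those already selected. Let $b_1,\dots,b_\rho$ be the selected indices, with $b_l\in I_{j(l)}$. Then $\rho\leq r$ and $j(1)\geq\dots\geq j(\rho)$. Gram--Schmidt orthogonalization gives orthonormal vectors
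\[
\boldsymbol q_l=\sum_{l'\leq l}\mathbf M_{l,l'}\x_{b_{l'}},
\]
where $\mathbf M$ is lower triangular. With $\Y_{l,i}=\langle\boldsymbol q_l,\x_i\rangle$, we have $\U=\Y^\top\Y$.

Let $\mathbf H\in\{0,1\}^{\rho\times n}$ be defined by $\mathbf H_{l,i}=1$ if and only if $i\in J_{j(l)}$, and set $\mathbf R_{l,i}=\mathbf H_{l,i}\U_{b_l,i}$. We claim that
\begin{equation}\label{param}
\Y=\mathbf H\circ(\mathbf M\mathbf R).
\end{equation}
If $i\in J_{j(l)}$, then $i\in J_{j(l')}$ for every $l'\leq l$, so $(\mathbf M\mathbf R)_{l,i}=\langle\boldsymbol q_l,\x_i\rangle$. If $i\notin J_{j(l)}$, then either $\x_i=\boldsymbol0$ or $i$ was scanned before $b_l$. In both situations $\x_i\in\spn(\boldsymbol q_1,\dots,\boldsymbol q_{l-1})$, so $\Y_{l,i}=0$. This proves \eqref{param}.

By \eqref{layers}, every row of $\mathbf R$ has at most $h$ nonzero entries. Once $\mathbf H$ and the support of $\mathbf R$ are fixed, \eqref{param} thus expresses $\U$ as a polynomial of degree four in at most $r^2+rh\leq2rh$ variables.

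It remains to count these data. If $j(l)=0$, row $l$ of $\mathbf R$ has at most $2^h$ possible supports. If $j(l)=j\geq1$, it has at most $2^{1-j}h$ nonzero entries among at most $2^jh$ positions, so the number of its possible supports is at most
\[
(e\,2^{2j-1})^{2^{1-j}h}\leq e^{2h}.
\]
There are at most $h+1\leq e^h$ values of $j(l)$ and $r$ values of $\rho$. The total is at most $re^{3rh}\leq e^{Cr\sqrt s}$, as required.

\textbf{Case 2: $s\leq r^2$.} Here $h=r$. Each support determines a linear space of dimension at most $s\leq\Phi$, so it suffices to count supports. By symmetry, the support of $\U$ is determined by those of $\U_{J_0,J_0}$ and of $\U_{I_j,J_j}$, $j\geq1$. The first block has at most $(er^2/s)^s$ supports.

For $j\geq1$, let $B_j\subset I_j$ index a basis of $\spn(\x_i:i\in I_j)$. There are at most $2^k$ choices for all the $B_j$ together. We have
\[
\U_{I_j,J_j}=\U_{I_j,B_j}\U_{B_j,B_j}^{-1}\U_{B_j,J_j},
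\]
and this is the upper right block of the inverse of
\[
\mathbf T=\begin{bmatrix}\mathbf I&\U_{I_j,B_j}&\mathbf0\\ \mathbf0&\U_{B_j,B_j}&\U_{B_j,J_j}\\ \mathbf0&\mathbf0&\mathbf I\end{bmatrix}.
\]
After padding with an identity block, $\mathbf T$ has order $q_j=3\cdot2^jr$. By \eqref{layers}, $\U_{B_j,J_j}$ has at most $p_j=2^{1-j}s$ nonzero entries among at most $2^jr^2$ positions. Given its support, $\mathbf T$ is affine in these entries.

The bound in Lemma \ref{lem:inverse} increases with $p$ for $p\leq q^2$. Hence the logarithm of the number of supports of $\U_{I_j,J_j}$ is at most
\[
p_j\log\frac{e2^jr^2}{p_j}+4p_j\log\frac{4q_j^2}{p_j}\leq C2^{-j}s\left(j+\log\frac{er^2}{s}\right).
\]
The sum over $j\geq1$ is at most $Cs\log(er^2/s)$. This finishes the real PSD case.

For $\mathbb H_+^n$, use the real linear injection
\begin{equation}\label{real}
\U\mapsto\begin{bmatrix}\operatorname{Re}\U&-\operatorname{Im}\U\\ \operatorname{Im}\U&\operatorname{Re}\U\end{bmatrix}.
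\end{equation}
It maps $\K$ into the real feasible set with parameters $(2n,2r,4s)$, for which the value of \eqref{Phi} is at most $4\Phi$. We compose the polynomial maps for that set with a linear left inverse of \eqref{real}.

For $\R_+^{m\times n}$, there are three ranges. If $s\geq rn$, the factorization $\U=\mathbf P\mathbf Q^\top$ uses at most $2rn$ variables. If $s\leq r^2$, there are at most $(en^2/s)^s\leq(ern/s)^{2s}$ supports. If $r^2\leq s\leq rn$, write $\U=\mathbf P\mathbf M\mathbf R$. Here $\mathbf P$ and $\mathbf R$ consist of a basis of the columns and of the rows of $\U$, padded with zeros so that $\mathbf M$ is $r\times r$. Each of $\mathbf P$ and $\mathbf R$ has at most $s$ nonzero entries. This gives at most $(ern/s)^{2s}$ cubic maps in at most $3s$ variables.
\end{proof}

The reverse estimate is proved in Appendix \ref{app:pack}.

\begin{proposition}\label{prop:pack}
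There is a finite set $\mathbb P\subset\K$ with $\log|\mathbb P|\geq c\Phi$ such that $c\leq\|\U-\V\|_F\leq1$ for all distinct $\U,\V\in\mathbb P$. In the PSD cases, it can be chosen so that also $|\tr(\U-\V)|\leq1$.
\end{proposition}

\subsection{Recovery error analysis}

\begin{theorem}[Stable recovery]\label{thm:upper}
Let $\A$ be drawn from {\rm(G)} or {\rm(R)}, and let $N\geq C\Phi$. Then the following statements hold.
\begin{itemize}
\item[$(1)$] With probability at least $1-e^{-cN}$,
\begin{equation}\label{lowerRIP}
\|\A(\U-\V)\|\geq\frac{\sqrt N}{36}\|\U-\V\|_F\qquad\text{for all }\U,\V\in\K.
\end{equation}
On this event, for every $\overline\U\in\K$ and every $\boldsymbol\theta$, problem \eqref{model} has a global minimizer, and every global minimizer $\widehat\U$ satisfies $\|\widehat\U-\overline\U\|_F\leq72\eta\|\boldsymbol\theta\|/\sqrt N$.
\item[$(2)$] If $\boldsymbol\theta$ is standard Gaussian and independent of $\A$, then $\|\widehat\U-\overline\U\|_F^2\leq C\eta^2\Phi/N$ with probability at least $1-e^{-cN}-e^{-\Phi}$.
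\item[$(3)$] For {\rm(G)}, if $0<\delta<1$ and $N\geq C\delta^{-2}\Phi$, then with probability at least $1-2e^{-c\delta^2N}$, the map $\A/\sqrt N$ preserves all distances in $\K$ up to factors $1\pm\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:cover}, after adding dummy variables, $\K-\K$ is covered by at most $e^p$ images of polynomial maps of degree at most four in $p=\lceil C\Phi\rceil$ variables. Let $\mathcal T$ be any linear map from $\mathbb U$ to a Euclidean space. Consider the two classes of sets
\[
\{\mathbf A:2\langle\mathbf A,\Z\rangle^2\geq\|\Z\|_F^2\}\qquad\text{and}\qquad\{\boldsymbol g:\langle\boldsymbol g,\mathcal T(\Z)\rangle>0\},
\]
both indexed by $\Z\in\K-\K$. On each image, membership of a given point is decided by the sign of a polynomial of degree at most eight. If either class shatters $L\geq p$ points, (F1) gives $2^L\leq(64e^2L/p)^p$, and so $L\leq Cp$. Both classes therefore have VC dimension at most $C\Phi$.

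For statement (1), we use the small-ball method of \cite{KM}. The second moment of $\xi=\langle\mathbf A_1,\Z\rangle$ is
\begin{equation}\label{moment}
\E\xi^2=\|\Z\|_F^2\ \text{ for (G)},\qquad \E\xi^2=\frac2\beta\|\Z\|_F^2+(\tr\Z)^2\ \text{ for (R)}.
\end{equation}
Since $\xi$ is a polynomial of degree at most two in Gaussian variables, hypercontractivity gives $\E\xi^4\leq81(\E\xi^2)^2$. By the Paley--Zygmund inequality, $2\xi^2\geq\|\Z\|_F^2$ with probability at least $1/324$.

Apply (F2) and the bounded differences inequality to the first class. With probability at least $1-e^{-cN}$, every $\Z\in\K-\K$ satisfies $2\langle\mathbf A_i,\Z\rangle^2\geq\|\Z\|_F^2$ for at least $N/648$ indices $i$. This gives \eqref{lowerRIP}. Taking $\V=\mathbf0$ shows that the objective is coercive on the closed set $\K$, so a minimizer exists. For $\Z=\widehat\U-\overline\U$, comparison of the objective values gives
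\begin{equation}\label{basic}
\|\A(\Z)\|^2\leq2\eta\langle\boldsymbol\theta,\A(\Z)\rangle.
\end{equation}
Hence $\|\A(\Z)\|\leq2\eta\|\boldsymbol\theta\|$, and the error bound follows from \eqref{lowerRIP}.

For the other statements, let $\mathbb T(\mathcal T)$ be the set of normalized nonzero vectors in $\mathcal T(\K-\K)$. We use the correspondence between half-spaces and spherical distance that is familiar from one-bit sensing \cite{BL}. In $L^2$ of the Gaussian measure, the squared distance between the indicators of the half-spaces with unit normals $\boldsymbol u,\boldsymbol v$ is $\angle(\boldsymbol u,\boldsymbol v)/\pi\geq\|\boldsymbol u-\boldsymbol v\|/\pi$. By (F2) for the second class, $\mathbb T(\mathcal T)$ has Euclidean $\varepsilon$-covering number at most $(C/\varepsilon)^{C\Phi}$. Dudley's entropy integral now gives
\begin{equation}\label{width}
w(\mathbb T(\mathcal T))\leq C\sqrt\Phi\qquad\text{for every linear map }\mathcal T.
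\end{equation}

For statement (2), condition on $\A$. By \eqref{width} and Gaussian concentration, $\sup_{\boldsymbol u\in\mathbb T(\A)}\langle\boldsymbol\theta,\boldsymbol u\rangle\leq C\sqrt\Phi$ with probability at least $1-e^{-\Phi}$. Then \eqref{basic} gives $\|\A(\Z)\|\leq C\eta\sqrt\Phi$, and we apply \eqref{lowerRIP}.

For statement (3), take $\mathcal T$ to be the identity in \eqref{width}, and use (F3) with $t=c\delta\sqrt N$.
\end{proof}

\begin{theorem}[Optimality]\label{thm:lower}
The following statements hold.
\begin{itemize}
\item[$(1)$] If a linear map $\A:\mathbb U\to\R^N$ satisfies $\|\Z\|_F\leq\|\A(\Z)\|\leq\kappa\|\Z\|_F$ for all $\Z\in\K-\K$, then $N\geq c\Phi/\log(2\kappa)$.
\item[$(2)$] Let $\A$ be drawn from {\rm(G)} or {\rm(R)}. If \eqref{lowerRIP}, with $\gamma\in(0,1]$ in place of $1/36$, holds with probability at least $1/2$, then $N\geq c\Phi/\log(2/\gamma)$.
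\item[$(3)$] Let $\A$ be drawn from {\rm(G)} or {\rm(R)}, and let $\boldsymbol\theta$ be an independent standard Gaussian vector. For every $N$ and every estimator $\widetilde\U(\A,\boldsymbol b)$, there is $\overline\U\in\K$ for which $\|\widetilde\U-\overline\U\|_F^2\geq c\eta^2\Phi/N$ with probability at least $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathbb P$ be given by Proposition \ref{prop:pack}. For statement (1), $\A(\mathbb P)$ is $c$-separated and has diameter at most $\kappa$. Comparing volumes in $\R^N$ gives $|\mathbb P|\leq(C\kappa)^N$.

For statement (2), \eqref{moment} gives $\E\|\A(\U-\V)\|^2\leq3N$ for $\U,\V\in\mathbb P$. Fix $\V\in\mathbb P$. With probability at least $2/3$, the average of $\|\A(\U-\V)\|^2$ over $\U\in\mathbb P\setminus\{\V\}$ is at most $9N$. Choose $\A$ for which both this and the assumed inequality hold. Then at least $\max\{2,|\mathbb P|/2\}\geq|\mathbb P|^{1/2}$ points of $\A(\mathbb P)$ lie within distance $\sqrt{18N}$ of $\A(\V)$. They are $c\gamma\sqrt N$-separated, so $|\mathbb P|^{1/2}\leq(C/\gamma)^N$.

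For statement (3), we may assume $\eta>0$. Since $\K$ is a cone, $\delta\mathbb P\subset\K$ for all $\delta>0$. The Kullback--Leibler divergence between the laws of $(\A,\boldsymbol b)$ at two points of $\delta\mathbb P$ is at most $3N\delta^2/(2\eta^2)$. Choose $\delta$ so that this equals $\frac1{16}\log|\mathbb P|$. Then $\delta^2\geq c\eta^2\Phi/N$. By Fano's inequality, or the two-point bound if $|\mathbb P|=2$ \cite[Chapter 2]{Tsy}, every test among these hypotheses errs with probability at least $c$ under one of them. The hypotheses are $c\delta$-separated, which gives the claim.
\end{proof}

\section{A polynomial-time recovery method}

Theorem \ref{thm:upper} concerns global minimizers of a nonconvex problem. If the data are noiseless and the measurements can be designed, no optimization is needed. Let $\mathbb U_+=\mathbb S_+^n$ and $s\geq r^2$. The method first recovers a random sample of columns. This sample is likely to have only $O(r\sqrt s)$ nonzero entries, and its Schur complement is likely to have only $O(\sqrt s)$ nonzero rows. The Schur complement is then recovered from a nested sketch in the spirit of \cite{BR}.

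\begin{algo}[Column sampling and Schur complement recovery of $\U\in\K$]\label{alg}\
\begin{enumerate}[leftmargin=4em]
\item[\textbf{Step 0}] Put each index in $S\subset\{1,\dots,n\}$ independently with probability $\pi_0=r/\sqrt s$. Independently draw standard Gaussian $\boldsymbol\Omega\in\R^{n\times r}$ and $\boldsymbol g\in\R^n$. Set $L_1=\lfloor4r\sqrt s\rfloor$, $L_2=\lfloor4\sqrt s\rfloor$, $\boldsymbol u_l=(2^{il})_{i=1}^n$ and $\boldsymbol v_l=(2^{njl}1_{j\in S})_{j=1}^n$. Measure
\[
\boldsymbol u_l^\top\U\boldsymbol v_l\ \ (0\leq l<2L_1),\qquad \boldsymbol u_l^\top\U\boldsymbol\Omega\ \ (0\leq l<2L_2),\qquad\boldsymbol g^\top\U\boldsymbol g.
\]
\item[\textbf{Step 1}] Apply (F5) with sparsity $L_1$ and nodes $2^{i+nj}$ to the first group of measurements to obtain $\U_{:,S}$. Set $\V=\U_{:,S}\U_{S,S}^\dagger(\U_{:,S})^\top$.
\item[\textbf{Step 2}] Subtract $\boldsymbol u_l^\top\V\boldsymbol\Omega$ from the second group. Apply (F5) with sparsity $L_2$ and nodes $2^i$ to obtain each column of $\Y=(\U-\V)\boldsymbol\Omega$.
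\item[\textbf{Step 3}] Set $\widehat\U=\V+\Y(\boldsymbol\Omega^\top\Y)^\dagger\Y^\top$. Return $\widehat\U$ if it is symmetric and $\boldsymbol g^\top\widehat\U\boldsymbol g=\boldsymbol g^\top\U\boldsymbol g$. Otherwise, or if an application of (F5) found no solution, report failure.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:alg}
Algorithm \ref{alg} uses at most $16r\sqrt s+1\leq32\dim\K+1$ nonadaptive linear measurements and a number of arithmetic operations polynomial in $n$. For each $\U\in\K$, it returns $\U$ with probability at least $1/2$, and it returns a different matrix with probability zero.
\end{theorem}

\begin{proof}
The number of measurements is $2L_1+2rL_2+1\leq16r\sqrt s+1$. Since $\lfloor\sqrt s\rfloor\geq r$, Theorem \ref{thm:dim} gives $\dim\K\geq r(\lfloor\sqrt s\rfloor+1)/2\geq r\sqrt s/2$. The operation count follows from (F5).

Let $\U$ be the Gram matrix of $\x_1,\dots,\x_n\in\R^r$, and put $T=\{i:\x_i\notin\spn(\x_j:j\in S)\}$. We bound $|T|$ by a linear-algebra version of the sampling lemma of Karger, Klein and Tarjan \cite{KKT}. The event $\x_i\notin\spn(\x_j:j\in S\setminus\{i\})$ contains the event $i\in T$ and is independent of the event $i\in S$. Hence
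\[
\pi_0\E|T|\leq\E\big|\{i\in S:\x_i\notin\spn(\x_j:j\in S\setminus\{i\})\}\big|\leq r,
\]
because the vectors counted in the middle are linearly independent. Thus $\E|T|\leq\sqrt s$. Also $\E\|\U_{:,S}\|_0\leq\pi_0s=r\sqrt s$. By Markov's inequality, $\|\U_{:,S}\|_0\leq L_1$ and $|T|\leq L_2$ hold together with probability at least $1/2$.

On this event, Step 1 is correct, and $\V$ is the Gram matrix of the projections of the $\x_i$ onto $\spn(\x_j:j\in S)$. Therefore $\U-\V=\mathbf F^\top\mathbf F$, where the columns of $\mathbf F\in\R^{r\times n}$ are the residuals of these projections. These columns vanish outside $T$, so Step 2 is correct as well. Almost surely, $\mathbf F\boldsymbol\Omega$ has the same column space as $\mathbf F$. If $\boldsymbol\Pi$ is the orthogonal projector onto this space, then
\[
\Y(\boldsymbol\Omega^\top\Y)^\dagger\Y^\top=\mathbf F^\top\boldsymbol\Pi\mathbf F=\U-\V,
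\]
and $\widehat\U=\U$. In every case, $\widehat\U$ is independent of $\boldsymbol g$. An incorrect symmetric candidate therefore passes the last test with probability zero.
\end{proof}

\begin{remark}
Using $\lceil\log_2(1/\delta)\rceil$ independent copies reduces the failure probability to $\delta$. By polarization, each measurement can be replaced by two of the form $\boldsymbol a^\top\U\boldsymbol a$. Hermitian matrices are handled through \eqref{real}. If $s\leq r^2$, (F5) alone recovers a real $\U$ from $2s\leq4\dim\K$ measurements.
\end{remark}

\section{Conclusion}

We computed the exact dimension of the set of PSD matrices with a rank constraint and an entrywise cardinality constraint. For all three cones in model \eqref{model}, we showed that the quantity $\Phi$ in \eqref{Phi} gives both the sample complexity of stable recovery and the minimax error, with no logarithmic gap. In the PSD cases, a number of noiseless measurements proportional to the dimension suffices for recovery in polynomial time. That decoder assumes exact arithmetic, and no stability is claimed for it. We leave open whether a polynomial-time method can be stable with $O(\Phi)$ measurements.

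\appendix

\section{Proof of Lemma \ref{lem:inverse}}\label{app:inverse}

Let $\mathcal H$ be the space of functions $\boldsymbol y\mapsto f(\mathbf T(\boldsymbol y)^{-1})$ on $\{\det\mathbf T\neq0\}$, where $f$ is a polynomial of degree at most $q^2$ in the entries of a $q\times q$ matrix $\Y$.

We start with the argument of \cite{RBG}. For each support $\Gamma$ that occurs, choose a point $\boldsymbol y_\Gamma$ at which it occurs, and put
\[
f_\Gamma(\boldsymbol y)=\prod_{(i,j)\in\Gamma}(\mathbf T(\boldsymbol y)^{-1})_{i,j}.
\]
Then $f_\Gamma\in\mathcal H$, and $f_\Gamma(\boldsymbol y_{\Gamma'})\neq0$ if and only if $\Gamma\subset\Gamma'$. When the supports are ordered by size, the matrix of these values is triangular with nonzero diagonal. So the number of supports is at most $\dim\mathcal H$.

To bound $\dim\mathcal H$, we rewrite long products of entries as short products of minors. Put $x=q^2/p\geq1$, $a=\lceil p/q\rceil\leq q$ and $b=\lfloor q^2/a\rfloor$. Let $\mathcal I$ be the homogeneous ideal generated by the $a\times a$ minors of $\Y$. In each degree $j\leq q^2$, choose a linear complement of the degree-$j$ part of $\mathcal I$ in the forms of degree $j$. Let $\mathcal N$ be the sum of these complements.

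By (F4), the substitution $\Y=\mathbf P\mathbf Q^\top$ is injective on $\mathcal N$. It produces polynomials of degree at most $2q^2$ in $2q(a-1)\leq2p$ variables. Therefore
\[
\dim\mathcal N\leq\binom{2p+2q^2}{2p}\leq(2ex)^{2p}.
\]
Every form of degree $j\leq q^2$ is an element of $\mathcal N$ plus a sum of $a\times a$ minors multiplied by forms of degree $j-a$. By induction on the degree, every polynomial of degree at most $q^2$ is a sum of terms, each of which is an element of $\mathcal N$ times a product of at most $b$ such minors.

By Jacobi's identity, an $a\times a$ minor of $\mathbf T^{-1}$ equals, up to sign, a minor of $\mathbf T$ of order $q-a$ divided by $\det\mathbf T$. Thus a product of at most $b$ of them has the form $g(\boldsymbol y)/(\det\mathbf T(\boldsymbol y))^b$, where $g$ is a polynomial with
\[
\deg g\leq qb\leq q^4/p=px^2.
\]
These functions span a space of dimension at most $\binom{p+qb}{p}\leq(2ex^2)^p$. Consequently,
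\[
\dim\mathcal H\leq(2ex)^{2p}(2ex^2)^p=(8e^3x^4)^p\leq(4x)^{4p}.\qquad\qed
\]

\section{Proof of Proposition \ref{prop:pack}}\label{app:pack}

We use the Gilbert--Varshamov construction. For an alphabet of size $Q\geq2$ and words of length $L$, a Hamming ball of radius $L/8$ has at most $(8eQ)^{L/8}\leq Q^{3L/4}$ elements. Greedy selection thus gives at least $Q^{L/4}$ words, any two of which differ in at least $L/8$ places.

Given integers $1\leq L\leq M$, take $L$ disjoint groups of $\lfloor M/L\rfloor$ coordinates in $\R^M$. Let a letter specify one position in a group and a value in $\{1,2\}$. We obtain a set $\mathbb V(M,L)\subset\{0,1,2\}^M$ of at least two vectors, each with exactly $L$ nonzero entries, such that
\begin{equation}\label{code}
\log|\mathbb V(M,L)|\geq cL\log(eM/L),\qquad L/8\leq\|\boldsymbol v-\boldsymbol w\|^2\leq8L\quad(\boldsymbol v\neq\boldsymbol w).
\end{equation}
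In the nonnegative case, it suffices to place $\mathbb V(rn,\bar s)$ in the first $r$ rows and rescale.

In the PSD cases, we use real matrices and treat the terms of $\Phi$ separately. Each family below is padded with zeros to order $n$ and finally rescaled to have diameter at most one.

\textbf{The term $k\log(en/k)$.} Put $d=\lfloor k/r\rfloor$, so that $1\leq d\leq\lfloor n/r\rfloor$ and $rd^2\leq s$. Distinct $\boldsymbol v,\boldsymbol w\in\mathbb V(\lfloor n/r\rfloor,d)$ are nonnegative, and hence
\[
\|\boldsymbol v\boldsymbol v^\top-\boldsymbol w\boldsymbol w^\top\|_F^2\geq\tfrac12\|\boldsymbol v-\boldsymbol w\|^2\|\boldsymbol v+\boldsymbol w\|^2\geq d^2/8.
\]
Use these vectors as the alphabet of a code of length $r$. To the word $(\boldsymbol v_1,\dots,\boldsymbol v_r)$ assign the matrix $\operatorname{diag}(\boldsymbol v_1\boldsymbol v_1^\top,\dots,\boldsymbol v_r\boldsymbol v_r^\top)\in\K$. The mutual distances lie between $d\sqrt r/8$ and $8d\sqrt r$. The traces are integers in $[1,4k]$, and we keep a largest subfamily of constant trace. Since $rd\geq k/2$, the logarithm of its size is at least $ck\log(en/k)-\log(4k)$. After decreasing $c$, this is at least $ck\log(en/k)-C$.

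\textbf{The term $r\sqrt s$, for $s\geq r^2$.} We may assume $s\geq4$, since the term is bounded otherwise. Put $\rho=\lceil r/2\rceil$ and $t=\lfloor\sqrt s/2\rfloor$, so that $\rho+t\leq\lfloor\sqrt s\rfloor$. Regard the elements of $\mathbb V(\rho t,\rho t)$ as $\rho\times t$ matrices $\W$, and form
\[
\begin{bmatrix}\lambda\mathbf I&\W\\ \W^\top&\lambda^{-1}\W^\top\W\end{bmatrix},\qquad\lambda>0.
\]
These are PSD matrices of rank $\rho$ with at most $s$ nonzero entries. As the common value $\lambda$ tends to infinity, their distances tend to $\sqrt2\|\W-\W'\|_F$ and the differences of their traces tend to zero. For large $\lambda$, \eqref{code} gives a suitable family of logarithmic size at least $cr\sqrt s$.

\textbf{The term $s\log(er^2/s)$, for $s\leq r^2$.} We may assume $s\geq64$, since otherwise $r\leq s<64$ and the term is bounded. Put $\rho=\lfloor r/4\rfloor\geq r/8$ and $L=\lfloor s/64\rfloor\leq\rho^2$. Regard the elements of $\mathbb V(\rho^2,L)$ as $\rho\times\rho$ matrices $\W$, and form
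\[
\begin{bmatrix}\lambda\mathbf I&\W\\ \W^\top&\lambda\mathbf I\end{bmatrix}.
\]
For a large common $\lambda$, these matrices are PSD. They have equal traces, rank at most $2\rho\leq r$, and at most $2\rho+2L\leq s$ nonzero entries. Since $\rho^2/L\geq r^2/s$, \eqref{code} gives a suitable family of logarithmic size at least $cs\log(er^2/s)$.

The largest applicable family has logarithmic size at least $c\Phi-C$. This proves the proposition when $\Phi$ exceeds an absolute constant. For bounded $\Phi$, take $\mathbb P=\{\mathbf0,\boldsymbol e_1\boldsymbol e_1^\top\}$, where $\boldsymbol e_1$ is the first coordinate vector.\qed

\end{document}
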